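\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\wm}{\stackrel{w}{\succeq}_{\Gamma}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Stochastic comparisons of lifetimes of matroid systems with heterogeneous components under Archimedean dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare lifetimes of coherent systems whose components follow the proportional odds (PO) model and are coupled by an Archimedean copula with generator $\varphi$. The systems considered are those whose minimal path sets are the bases of a matroid, such as $k$-out-of-$n$ systems and all-terminal networks. For every generator, the reliability is shown to be a mixture of one kernel that satisfies a Brunn--Minkowski inequality jointly in the component parameters and the mixing variable. Consequently, if $1/\varphi$ is convex, averaging the odds ratios over symmetries of the system makes its lifetime stochastically larger. Under the same condition we determine exactly which partitions of the components allow such averaging. A power version covers all Clayton and Gumbel copulas. For Clayton copulas with parameter in $(0,1]$ and for frailties with log-concave density, the odds of system failure are convex in the odds ratios. Applications to network design and redundancy allocation are given.
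\end{abstract}

\section{Introduction}
Consider a coherent system with components $E=\{1,\ldots,n\}$, $n\ge2$, and component lifetimes $X_1,\ldots,X_n$. Its lifetime is $T=\max_P\min_{i\in P}X_i$, where $P$ runs over the minimal path sets. A basic question is whether heterogeneity among the components shortens $T$. Pledger and Proschan \cite{pp} studied it by majorization for $k$-out-of-$n$ systems with independent components. Most later work also concerns order statistics, since Schur-concavity presupposes that any two components can be interchanged. This is rarely so in a network.

In the proportional odds (PO) model \cite{benn}, the odds that component $i$ survives time $x$ are $\alpha_i\tau(x)$. Here $\alpha_i>0$ is the odds ratio and $\tau=\bar F/F$ is the odds function of a continuous baseline life distribution $F$. Thus $X_i$ has distribution function $F_{\alpha_i}=1/(1+\alpha_i\tau)$.

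A generator in dimension $n$ is a continuous $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ such that, on $(0,\infty)$, $(-1)^j\varphi^{(j)}\ge0$ for $j\le n-2$ and $(-1)^{n-2}\varphi^{(n-2)}$ is decreasing and convex. These are exactly the generators of $n$-dimensional Archimedean copulas \cite{mn}. Let $t_0=\sup\{t:\varphi(t)>0\}$, and let $\phi$ be the inverse of $\varphi$ on $[0,t_0]$. We write $T(\ba)$ for the system lifetime when
\begin{equation}\label{model}
P(X_1\le x_1,\ldots,X_n\le x_n)=\varphi\Big(\sum_{i=1}^n\phi(F_{\alpha_i}(x_i))\Big).
\end{equation}

Kundu et al.\ \cite{khn} compared series and parallel systems with independent PO components. Panja et al.\ \cite{pkp} added Archimedean dependence, which Li and Fang \cite{lf} had considered for proportional hazards. For the parallel system under (\ref{model}), they showed that $T(\ba)$ is stochastically smaller than $T(\bb)$ if $\varphi$ is log-concave and $\ba$ weakly supermajorizes $\bb$ \cite[Corollary 4.1]{pkp}. Related comparisons have been obtained for second order statistics \cite{dk} and for transformation models \cite{aho}. Torrado \cite{tor} treats coherent systems under the hypothesis that the distortion function is Schur-concave or Schur-convex.

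Here we consider \emph{matroid systems}, whose minimal path sets are the bases of a matroid. They include the $k$-out-of-$n$ systems and every network that works when its working links connect all its nodes \cite{col}. The central result, Theorem \ref{kernel}, writes their reliability under any Archimedean copula as a mixture of one jointly power-concave kernel. The paper then establishes the following.
\begin{enumerate}
\item If $((1-\varphi)/\varphi)^p$ is convex, averaging the $\alpha_i^p$ over symmetries of a matroid system increases its lifetime stochastically. For $\varphi>0$ this condition is necessary already for the parallel system (Theorem \ref{st}).
\item Under the same condition, averaging within the blocks of a partition is always beneficial if and only if the partition satisfies a counting condition on path sets. No symmetry is needed (Theorem \ref{eq}).
\item If the system has rank $k$ and $|\varphi^{(k)}|$ is suitably power-concave, then the dependent reliability itself is power-concave (Theorem \ref{conc}). This covers all Clayton copulas with positive parameter and all frailties with log-concave density.
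\item For $p=1$ the matroid structure cannot be dropped. Whatever the generator, any other coherent system has a reliability that is not quasi-concave, and two copies of it in series violate the comparison in item 1 (Theorem \ref{conv}).
\end{enumerate}

The contribution lies in the dependent case. Under independence, averaging inequalities for matroids can be approached through Lorentzian polynomials \cite{bh}; see \cite{kov,gross} for the combination of matroid concavity with group averaging, and \cite{kong} for a related extremal result. We claim no novelty for that case. When $\varphi$ is the Laplace transform of a frailty, the sufficiency in item 1 can be reduced to independence by conditioning. But Laplace transforms are log-convex, so this reduction reaches none of the dependent log-concave generators of \cite{pkp}. Nor does it give item 3, because mixing over a frailty can destroy quasi-concavity (Counterexample \ref{amh}).

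Our proof identifies the kernel with a value of the volume polynomial of a matroid. It then uses the Hodge--Riemann relations of Adiprasito et al.\ \cite{ahk}, in the form given by Br\"and\'en and Leake \cite{bl}. For unit weights and integer values of the mixing variable, the identification corresponds to a formula of Berget et al.\ \cite[Theorem 1.2]{bst}. We need it for arbitrary weights, and give a direct proof.

Section 2 collects definitions and known lemmas. Section 3 proves the representation of the reliability, and Section 4 derives the comparisons for the PO model. Applications are in Section 5.

\section{Preliminaries}
Powers of vectors and inequalities between vectors are taken coordinatewise. We put $z(A)=\sum_{i\in A}z_i$, and $t_+^0$ denotes the indicator of $t>0$. As usual, $X\le_{st}Y$ means that $P(X>x)\le P(Y>x)$ for all $x$. Matroid terminology follows \cite{ox}.

\begin{definition}\normalfont
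A coherent system is a \emph{matroid system of rank $k$} if its path sets are the spanning sets of a matroid $M$ of rank $k$ on $E$. Equivalently, whenever $C_1\ne C_2$ are minimal cut sets and $e\in C_1\cap C_2$, the set $(C_1\cup C_2)\setminus\{e\}$ contains a cut set.
\end{definition}
The equivalence is the circuit axiom for the dual matroid. Since all components are relevant, $M$ has no loops. A series connection of matroid systems is a matroid system, given by the direct sum.

\begin{definition}\normalfont
Let $\Gamma$ be the group of permutations of $E$ that map path sets to path sets, and let $u_\pi=(u_{\pi(1)},\ldots,u_{\pi(n)})$. We write $u\wm v$ if $v\ge\sum_{\pi\in\Gamma}\lambda_\pi u_\pi$ for some probability weights $\lambda_\pi$.
\end{definition}
This is a weak form of group majorization \cite{moa}. For a $k$-out-of-$n$ system, $\Gamma$ contains all permutations and $\wm$ is ordinary weak supermajorization.

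\begin{definition}\normalfont
Let $E_1,\ldots,E_m$ be a partition of $E$. The \emph{profile} of $A\subseteq E$ is the vector $(|A\cap E_1|,\ldots,|A\cap E_m|)$. The partition is \emph{equitable} if any two components of the same block lie in equally many path sets of each profile. All path sets are counted, not only the minimal ones.
\end{definition}

\begin{definition}\normalfont
A function $f\ge0$ on a convex set is \emph{$\gamma$-concave} if
$$f((1-\lambda)u+\lambda v)\ge\big((1-\lambda)f(u)^\gamma+\lambda f(v)^\gamma\big)^{1/\gamma}$$
whenever $0<\lambda<1$ and $f(u)f(v)>0$. The right side is read as the weighted geometric mean for $\gamma=0$ and as the maximum for $\gamma=\infty$.
\end{definition}
A $\gamma$-concave function is $\gamma'$-concave for $\gamma'\le\gamma$, and it is quasi-concave.

\begin{lem}\label{will}{\normalfont\cite{wil,mn}}
Let $\varphi$ be a generator in dimension $n$ and let $1\le k\le n$. There is a positive random variable $\rho_k$ such that $\varphi(t)=\mathbb E(1-t/\rho_k)_+^{k-1}$ for $t\ge0$.
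\end{lem}

\begin{lem}\label{bbl}{\normalfont\cite{bor,brl}}
{\normalfont(i)} If $f_j$ is $\gamma_j$-concave, $j=1,2$, and $\gamma_1+\gamma_2>0$, then $f_1f_2$ is $\gamma_1\gamma_2/(\gamma_1+\gamma_2)$-concave. For $\gamma_1=\infty$ this exponent is $\gamma_2$.

\noindent{\normalfont(ii)} If $f(r,u)$ is jointly $\gamma$-concave with $-1<\gamma<\infty$, and is integrable over $r\in\mathbb R$ for each $u$, then $\int f(r,u)\,dr$ is $\gamma/(1+\gamma)$-concave.
\end{lem}

Set functions $f:2^E\to\mathbb R$ are assumed to satisfy $f(\emptyset)=0$. Such a function is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$, and \emph{modular} if equality always holds. For $L\subseteq E$, let $f|L$ be the restriction of $f$ to subsets of $L$, and let $(f/L)(S)=f(S\cup L)-f(L)$ for $S\subseteq E\setminus L$. Both operations preserve submodularity. If $L$ is a nonempty proper flat of a loopless matroid $M$, the restriction $M|L$ and the contraction $M/L$ are loopless.

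\begin{lem}\label{vol}{\normalfont\cite{ahk,bl}}
To each loopless matroid $M$ of rank $k\ge1$ on $E$ one can attach a homogeneous polynomial $V_M(f)$ of degree $k-1$ in the values of $f$ on the flats of $M$, with the following properties.
\begin{enumerate}
\item[(i)] If $k=1$, then $V_M=1$. If $k\ge2$ and $f$ is modular, then $V_M(f)=0$.
\item[(ii)] For each nonempty proper flat $L$,
$$\frac{\partial V_M(f)}{\partial f(L)}=V_{M|L}(f|L)\,V_{M/L}(f/L).$$
\item[(iii)] On the cone of submodular functions, $V_M\ge0$ and, for $k\ge2$, $V_M^{1/(k-1)}$ is concave.
\end{enumerate}
\end{lem}
In the notation of \cite[Definition 3.1]{bl}, $V_M(f)=\mathrm{pol}_\emptyset^E(\mathbf t)$ with $t_S=f(S)-f(E)|S|/|E|$. Part (i) follows from Lemma 3.5 there, and (ii) is Lemma 3.3. For strictly submodular $f$, part (iii) is Theorem 3.7 together with the equivalence recalled in the proof of Lemma 2.3 of that paper. It extends to the closed cone by continuity.

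\section{Reliability of matroid systems with dependent and heterogeneous components}
For any coherent system, define coefficients $c(A)$ by
\begin{equation}\label{Q}
Q(q)=\sum_{S\text{ path set}}\ \prod_{i\in S}(1-q_i)\prod_{i\notin S}q_i=\sum_{A\subseteq E}c(A)\prod_{i\in A}q_i .
\end{equation}
Evaluating at the indicator vector of $E\setminus S$ shows that $\sum_{A\subseteq E\setminus S}c(A)$ is $1$ if $S$ is a path set and $0$ otherwise.

Let $(U_1,\ldots,U_n)$ have the Archimedean copula with generator $\varphi$ as its distribution function. For $z\in[0,\infty)^n$ we have $P(U_i\le\varphi(z_i),\,i\in A)=\varphi(z(A))$. Hence
\begin{equation}\label{R}
R(z):=P\big(\{i:U_i>\varphi(z_i)\}\text{ is a path set}\big)=\sum_{A\subseteq E}c(A)\varphi(z(A)).
\end{equation}
The function $R$ is increasing in each coordinate. For a matroid system of rank $k$, put
\begin{equation}\label{h}
h_M(r,z)=\sum_{A\subseteq E}c(A)\,(r-z(A))_+^{k-1},\qquad r\in\mathbb R,\ z\in[0,\infty)^n .
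\end{equation}
This kernel does not involve the generator. Although its coefficients have both signs, it has the concavity of a volume.

\begin{thm}\label{kernel}
For every matroid system of rank $k$ and every generator $\varphi$,
\begin{equation}\label{mix}
R(z)=\mathbb E\big[\rho_k^{1-k}\,h_M(\rho_k,z)\big].
\end{equation}
Let $\Omega=\{(r,z):z\ge0,\ 0<r\le z(E)\}$. Then:
\begin{enumerate}
\item[(i)] $h_M$ vanishes outside $\Omega$;
\item[(ii)] on $\Omega$, $h_M(r,z)=(k-1)!\,V_M(f)$, where $f(S)=\min\{z(S),\,z(E)-r\}$;
\item[(iii)] $h_M$ is nonnegative and $\frac1{k-1}$-concave jointly in $(r,z)$.
\end{enumerate}
\end{thm}
\pf Formula (\ref{mix}) follows from (\ref{R}) and Lemma \ref{will}.

(i) The case $r\le0$ is clear. Every path set has at least $k$ elements, so (\ref{Q}) gives
$$\sum_Ac(A)e^{-tz(A)}=O(t^k)\quad\text{as }t\to0.$$
Therefore $\sum_Ac(A)z(A)^j=0$ for $j=0,\ldots,k-1$. If $r>z(E)$, the positive parts in (\ref{h}) can be removed, and the binomial theorem gives $h_M(r,z)=0$.

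(ii) We use induction on $k$. If $k=1$, then $Q=1-q_1\cdots q_n$ and $h_M$ is the indicator of $\Omega$, as required.

Let $k\ge2$. Fix $s\ge0$ and write $f_z(S)=\min\{z(S),s\}$. On the convex set $D=\{z\ge0:z(E)\ge s\}$ consider
$$H_1(z)=h_M(z(E)-s,z)=\sum_Ac(A)\big(z(E\setminus A)-s\big)_+^{k-1},\qquad H_2(z)=(k-1)!\,V_M(f_z).$$
Both functions are continuous, and both are polynomial on each cell cut out by the hyperplanes $z(S)=s$, $S\ne\emptyset$. Both vanish when $z(E)=s$: the first by (i), and the second because $f_z$ is then modular. So it suffices to show that their gradients agree at interior points of $D$ outside these hyperplanes.

Take such a point and put $r=z(E)-s>0$. Fix $i\in E$, and let $L$ be the flat of rank one that contains $i$. A set $S$ containing $i$ spans $M$ if and only if $S\setminus L$ spans $M/L$. Thus setting $q_i=0$ in (\ref{Q}) gives the corresponding polynomial of $M/L$, which has rank $k-1$. It follows that
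$$\frac{\partial H_1}{\partial z_i}=(k-1)\sum_{A\not\ni i}c(A)(r-z(A))_+^{k-2}=(k-1)\,h_{M/L}(r,z|_{E\setminus L}).$$
If $z(L)>s$, then $r>z(E\setminus L)$ and this is zero by (i). If $z(L)<s$, then $z(E\setminus L)-r=s-z(L)>0$ and $(f_z/L)(S)=\min\{z(S),s-z(L)\}$. The induction hypothesis now gives
\begin{equation}\label{grad}
\frac{\partial H_1}{\partial z_i}=(k-1)!\,\mathbf 1\{z(L)<s\}\,V_{M/L}(f_z/L).
\end{equation}

On the other hand, $f_z(E)=s$ is constant on $D$. By the chain rule and Lemma \ref{vol}(ii),
$$\frac{\partial H_2}{\partial z_i}=(k-1)!\sum_{L'}V_{M|L'}(f_z|L')\,V_{M/L'}(f_z/L'),$$
where $L'$ runs over the proper flats with $i\in L'$ and $z(L')<s$. For each of them $f_z|L'$ is modular. By Lemma \ref{vol}(i), the term vanishes unless $L'$ has rank one, that is, unless $L'=L$. The expression therefore equals the right side of (\ref{grad}), and (ii) is proved.

(iii) The set $\Omega$ is convex, which settles the case $k=1$. Let $k\ge2$. The set function in (ii) is a concave function of $z(S)$ with $z\ge0$, so it is submodular. Hence $h_M\ge0$.

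Let $f_0,f_1$ be the set functions of two points of $\Omega$, and let $f_\lambda$ be that of their convex combination with weights $1-\lambda,\lambda$. Put $\tilde f=(1-\lambda)f_0+\lambda f_1$. A minimum of linear functions is concave, so $f_\lambda\ge\tilde f$. Equality holds at $E$, since $f(E)=z(E)-r$ is linear.

The segment from $\tilde f$ to $f_\lambda$ consists of submodular functions. By Lemma \ref{vol}(ii) and (iii), $\partial V_M/\partial f(L)\ge0$ along it for every nonempty proper flat $L$. Therefore
$$V_M(f_\lambda)^{\frac1{k-1}}\ge V_M(\tilde f)^{\frac1{k-1}}\ge(1-\lambda)V_M(f_0)^{\frac1{k-1}}+\lambda V_M(f_1)^{\frac1{k-1}},$$
where the last step is Lemma \ref{vol}(iii). So $h_M^{1/(k-1)}$ is concave on $\Omega$. Together with (i), this proves (iii).\eop

Given a partition of $E$ and a profile $\nu$, let $c_i(\nu)$ be the sum of $c(A)$ over the sets $A$ of profile $\nu$ that contain $i$.

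\begin{lem}\label{prof}
A partition is equitable if and only if $c_i(\nu)=c_j(\nu)$ for all $\nu$ and all $i,j$ in the same block.
\end{lem}
\pf Let $q$ take the value $y_l$ on $E_l$, and let $N_i(\nu)$ count the path sets of profile $\nu$ that contain $i$. Summing only over those path sets in (\ref{Q}) that contain $i$ gives
$$\sum_\nu N_i(\nu)\prod_l(1-y_l)^{\nu_l}y_l^{|E_l|-\nu_l}=(1-q_i)\,Q|_{q_i=0}=(1-q_i)\Big(Q(q)-\sum_\nu c_i(\nu)\prod_ly_l^{\nu_l}\Big).$$
The products on the left are linearly independent, and so are the monomials on the right. For $i,j$ in the same block we have $q_i=q_j$, so $N_i\equiv N_j$ if and only if $c_i\equiv c_j$.\eop

\begin{coro}\label{avg}
For a matroid system and any generator, $R(z)\le R(z^*)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $z^*$ is a convex combination of the vectors $z_\pi$, $\pi\in\Gamma$;
\item[(ii)] $z^*$ is obtained by averaging $z$ within the blocks of an equitable partition.
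\end{enumerate}
\end{coro}
\pf By (\ref{mix}) it is enough to prove that $h_M(r,z)\le h_M(r,z^*)$ for all $r$. In case (i) this holds because $h_M(r,\cdot)$ is quasi-concave and $\Gamma$-invariant.

In case (ii) we have $z^*(E)=z(E)$, which settles $k=1$. Let $k\ge2$. By continuity we may assume that all $z_i>0$, that $0<r<z(E)$, and that $r\ne z^*(A)$ for every $A$. Let $\zeta_l$ be the value of $z^*$ on $E_l$, put $d=z-z^*$, and set $H(\lambda)=h_M(r,z^*+\lambda d)$. Then
$$H'(0)=-(k-1)\sum_\nu(r-\nu\cdot\zeta)_+^{k-2}\sum_{i\in E}c_i(\nu)d_i=0,$$
by Lemma \ref{prof} and because $d$ sums to zero on each block.

The function $H^{1/(k-1)}$ is nonnegative and concave on an open interval containing $[0,1]$. If $H(0)>0$, its derivative vanishes at $0$, so $0$ is a maximum point. If $H(0)=0$, it vanishes identically. In both cases $H(1)\le H(0)$.\eop

\section{Matroid systems with dependent and heterogeneous component lifetimes following the PO model}
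Put $g(y)=\phi(1/(1+y))$. This is the inverse of the increasing function $(1-\varphi)/\varphi$ on $[0,t_0)$. From (\ref{model}) and (\ref{R}),
\begin{equation}\label{surv}
P(T(\ba)>x)=R\big(g(\alpha_1\tau(x)),\ldots,g(\alpha_n\tau(x))\big).
\end{equation}
When $F(x)\in\{0,1\}$ the survival probability does not depend on $\ba$, so we only consider times with $0<\tau(x)<\infty$. For $p>0$ we use the condition
$$(C_p)\qquad\Big(\frac{1-\varphi}{\varphi}\Big)^p\ \text{ is convex on }[0,t_0).$$
By inversion, $(C_p)$ holds if and only if $g_p(b):=g(b^{1/p})$ is concave. Condition $(C_1)$ says that $1/\varphi$ is convex.

\begin{thm}\label{st}
If $\varphi$ satisfies $(C_p)$, then for every matroid system
\begin{equation}\label{imp}
\ba^p\wm\bb^p\quad\text{implies}\quad T(\ba)\le_{st}T(\bb).
\end{equation}
Conversely, if $\varphi>0$ everywhere and (\ref{imp}) holds for the parallel system, then $(C_p)$ holds.
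\end{thm}
\pf Suppose that $\bb^p\ge\sum_\pi\lambda_\pi\ba_\pi^p$. Fix $x$, write $\tau=\tau(x)$, and put $z_i=g(\alpha_i\tau)$. Since $g_p$ is increasing and concave,
$$g(\beta_i\tau)=g_p(\beta_i^p\tau^p)\ge\sum_\pi\lambda_\pi g_p(\alpha_{\pi(i)}^p\tau^p)=\sum_\pi\lambda_\pi z_{\pi(i)}.$$
The monotonicity of $R$ and Corollary \ref{avg}(i) give
$$P(T(\bb)>x)\ge R\Big(\sum_\pi\lambda_\pi z_\pi\Big)\ge R(z)=P(T(\ba)>x).$$

For the parallel system $R(z)=1-\varphi(z(E))$, which is strictly increasing in $z(E)$ when $\varphi>0$. Apply (\ref{imp}) at a time with $\tau=1$, replacing two coordinates $b_1,b_2$ of $\ba^p$ by their mean. This gives $g_p(b_1)+g_p(b_2)\le2g_p((b_1+b_2)/2)$. As $g_p$ is continuous, it is concave.\eop

\begin{remark}\normalfont
Every log-concave generator satisfies $(C_1)$, so the case of rank one contains Corollary 4.1 of \cite{pkp}. For twice differentiable $\varphi$, put $v=-\varphi(1-\varphi)/\varphi'$. Up to sign, this is the function in the hazard rate conditions of \cite{pkp}. With $a=(1-\varphi)/\varphi$ we have $a'=a/v$ and $(a^p)''=pa^p(p-v')/v^2$. Hence the least admissible exponent is $\sup v'$. Three standard families give the following values, for all $\theta$ admissible in dimension $n$.
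\begin{center}
\begin{tabular}{llll}
Copula&$\varphi(t)$&$v'(t)$&least $p$\\\hline
Ali--Mikhail--Haq&$(1-\theta)/(e^t-\theta)$&$e^{-t}$&$1$\\
Clayton&$(1+\theta t)_+^{-1/\theta}$&$\varphi+\theta(1-\varphi)$&$\max(1,\theta)$\\
Gumbel&$e^{-u},\ u=t^{1/\theta}$&$e^{-u}+(\theta-1)(1-e^{-u})/u$&$\theta$
\end{tabular}
\end{center}
\end{remark}

Neither the hazard rate order nor the reversed hazard rate order can replace $\le_{st}$ in (\ref{imp}).
\begin{counterexample}\normalfont
Take independent components, $T=\min(X_1,\max(X_2,X_3))$, $\ba=(1,1,3)$ and $\bb=(1,2,2)$. The two survival functions are
$$\frac{\tau}{1+\tau}\Big(1-\frac1{(1+\tau)(1+3\tau)}\Big)\quad\text{and}\quad\frac{\tau}{1+\tau}\Big(1-\frac1{(1+2\tau)^2}\Big).$$
They differ, but their ratio tends to $1$ both as $\tau\to0$ and as $\tau\to\infty$. The same holds for the distribution functions. So neither ratio is monotone.\hfill$\Box$
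\end{counterexample}

The next theorem gives the exact condition under which groups of components should be made homogeneous.
\begin{thm}\label{eq}
Consider a matroid system, a generator satisfying $(C_p)$, and a partition of $E$. For each $\ba$, define $\ba^*$ by averaging $\ba^p$ within the blocks and taking $p$th roots. Then $T(\ba)\le_{st}T(\ba^*)$ for all $\ba$ if and only if the partition is equitable.
\end{thm}
\pf Suppose the partition is equitable. Let $z_i=g(\alpha_i\tau)$, and let $z^*$ be the vector of block averages of $z$. The concavity of $g_p$ gives $z_i^*\le g(\alpha_i^*\tau)$. Now apply Corollary \ref{avg}(ii) and the monotonicity of $R$.

Conversely, suppose the ordering holds for all $\ba$. For $n=2$ the system is series or parallel, and every partition is equitable. Let $n\ge3$. Then $\varphi$ is continuously differentiable on $(0,\infty)$, and $g_p$ has a positive derivative there.

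Fix $i,j$ in the same block and a time with $\tau=1$. Start from any $\ba$ that is constant on blocks, and transfer a small amount, of either sign, from $\alpha_j^p$ to $\alpha_i^p$. This cannot increase (\ref{surv}). Hence $\partial R/\partial z_i=\partial R/\partial z_j$ at every $z\in(0,t_0)^n$ that is constant on blocks. With $\delta=c_i-c_j$, this reads
\begin{equation}\label{lin}
\sum_{\nu\ne0}\delta(\nu)\,\varphi'(\nu\cdot\zeta)=0,\qquad\zeta\in(0,t_0)^m .
\end{equation}
If $t_0<\infty$, then $\varphi'$ vanishes on $[t_0,\infty)$. The left side is then continuous and is unchanged when each $\zeta_l$ is replaced by $\min(\zeta_l,t_0)$. So in all cases (\ref{lin}) holds on $(0,\infty)^m$.

Choose $\zeta$ such that the numbers $\nu\cdot\zeta$ are distinct. Replace $\zeta$ by $t\zeta$ in (\ref{lin}), multiply by $t^{\mathrm iy}$ with $y$ real, and integrate over $t>0$. We obtain
$$\Big(\int_0^\infty\varphi'(t)t^{\mathrm iy}\,dt\Big)\sum_{\nu\ne0}\delta(\nu)(\nu\cdot\zeta)^{-1-\mathrm iy}=0 .$$
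The integral is continuous in $y$ and equals $-1$ at $y=0$. So the sum vanishes for $y$ near $0$. Distinct exponential functions are linearly independent on any interval, whence $\delta(\nu)=0$ for $\nu\ne0$. Also $c_i(0)=c_j(0)=0$, and Lemma \ref{prof} completes the proof.\eop

\begin{remark}\normalfont
With a single block, the theorem says that the homogeneous design is stochastically best for every given total $\sum\alpha_i^p$ exactly when all components lie in equally many path sets of each size. For example, let the components be the points of a Steiner triple system with $n\ge7$, and let the system work when the working points are not all contained in one triple. This is a matroid system of rank three, and it meets the condition. Yet almost all such systems have trivial $\Gamma$ \cite{bab}.
\end{remark}

So far the variable $r$ of the kernel has been held fixed. Joint concavity in $(r,z)$ allows arbitrary pairs of designs to be combined.
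\begin{thm}\label{conc}
Consider a matroid system of rank $k$, and let $\theta\ge0$. Suppose that
\begin{equation}\label{psi}
\varphi(t)=\int_0^\infty(r-t)_+^{k-1}\psi(r)\,dr,
\end{equation}
where $\psi$ is $\frac{-\theta}{1+k\theta}$-concave on $(0,\infty)$. Put $p=\max(1,\theta)$. Then $(C_p)$ holds, and for every $x$ the probability $P(T(\ba)>x)$ is a $(-\theta)$-concave function of $\ba^p$. In particular, for every lifetime $Z$ the set $\{\ba^p:Z\le_{st}T(\ba)\}$ is convex.
\end{thm}
\pf Extend $\psi$ by zero to $\mathbb R$. By (\ref{R}) and (\ref{psi}),
$$R(z)=\int h_M(r,z)\psi(r)\,dr.$$
The exponents $\gamma_1=1/(k-1)$ and $\gamma_2=-\theta/(1+k\theta)$ have a positive sum, and $\gamma_1\gamma_2/(\gamma_1+\gamma_2)=-\theta/(1+\theta)>-1$. By Theorem \ref{kernel}(iii) and Lemma \ref{bbl}(i), the integrand is jointly $\frac{-\theta}{1+\theta}$-concave. Lemma \ref{bbl}(ii) shows that $R$ is $(-\theta)$-concave.

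The function $(r-t)_+^{k-1}$ is also jointly $\gamma_1$-concave. The same argument applied to (\ref{psi}) shows that $\varphi$ is $(-\theta)$-concave, and hence $(-p)$-concave. Thus $y=\varphi^{-p}$ is convex on $[0,t_0)$. Now $((1-\varphi)/\varphi)^p=(y^{1/p}-1)^p$. This is an increasing convex function of $y\ge1$, since its derivative is $(1-y^{-1/p})^{p-1}$. So $(C_p)$ holds.

By (\ref{surv}), the survival probability is the increasing $(-\theta)$-concave function $R$ evaluated at the concave functions $g_p(\alpha_i^p\tau^p)$ of $\ba^p$. It is therefore $(-\theta)$-concave. The set in the last assertion is an intersection of its superlevel sets over $x$.\eop

For smooth $\varphi$ the function in (\ref{psi}) is $\psi=|\varphi^{(k)}|/(k-1)!$. The following generators satisfy the hypothesis for all ranks at once.
\begin{coro}\label{fr}
Consider any matroid system and any $x$ with $0<F(x)<1$.
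\begin{enumerate}
\item[(i)] Under the Clayton copula with parameter $\theta>0$, $P(T(\ba)>x)^{-\theta}$ is convex in $\ba^{\max(1,\theta)}$.
\item[(ii)] If $\varphi(t)=\mathbb Ee^{-tW}$ and the frailty $W>0$ has a log-concave density, then the odds of failure $P(T(\ba)\le x)/P(T(\ba)>x)$ are convex in $\ba$. This includes the Clayton copulas with $0<\theta\le1$.
\end{enumerate}
\end{coro}
\pf In both cases the components are conditionally independent given a frailty, so the survival probability is positive. In (i), $\psi(r)$ is proportional to $(1+\theta r)^{-k-1/\theta}$, so $\psi^{-\theta/(1+k\theta)}$ is affine.

In (ii), put $\mu_j(r)=\mathbb E(W^je^{-rW})$. Then $\psi$ is proportional to $\mu_k$, and $\mu_j'=-\mu_{j+1}$. The density of $W$ remains log-concave when multiplied by $e^{-rw}$. The moments of a log-concave density on $(0,\infty)$, divided by $j!$, form a log-concave sequence \cite{kpb}. Hence
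$$\mu_k\mu_{k+2}\le\frac{k+2}{k+1}\,\mu_{k+1}^2,$$
which says that $\mu_k^{-1/(k+1)}$ is convex. Theorem \ref{conc} applies with $\theta=1$, so $1/P(T(\ba)>x)-1$ is convex. Finally, the Clayton frailty is gamma with shape $1/\theta$, and its density is log-concave for $\theta\le1$.\eop

Condition $(C_p)$ alone does not give the conclusion of Theorem \ref{conc}, even for a frailty model.
\begin{counterexample}\label{amh}\normalfont
Let $\varphi(t)=1/(2e^t-1)$. It satisfies $(C_1)$ and is the Laplace transform of $W$ with $P(W=j)=2^{-j}$, $j\ge1$. At a time with $\tau=1$, and given $W$, the components have failed independently with probabilities $(1+\alpha_i/2)^{-W}$.

Put a component with odds ratio $a$ in series with an $m$-out-of-$2m$ system whose odds ratios all equal $b$. By the law of large numbers, as $m\to\infty$ the reliability tends to
$$\frac a{1+a}\quad\text{if }b>2,\qquad\frac a{1+a}-\frac a{2(2+a)}\quad\text{if }1\le b<2 .$$
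The limits at $(a,b)=(0.5,2.1)$ and $(2,1)$ are $1/3$ and $5/12$. At the point $(0.8,1.88)$ of the segment between them, the limit is $19/63<1/3$. So for large $m$ the reliability of this matroid system is not quasi-concave.\hfill$\Box$
\end{counterexample}

We now show that, for $p=1$, no choice of generator removes the restriction to matroid systems. For two copies of a system connected in series, with odds ratio vectors $\ba$ and $\bb$ and one Archimedean copula for all $2n$ components, denote the lifetime by $\hat T(\ba,\bb)$.

\begin{thm}\label{conv}
Consider a coherent system that is not a matroid system, and let $0<F(x)<1$.
\begin{enumerate}
\item[(i)] For every generator in dimension $n$, $P(T(\ba)>x)$ is not quasi-concave in $\ba$.
\item[(ii)] For every generator in dimension $2n$, there are $\ba,\bb$ and $\lambda\in(0,1)$ such that
$$P\big(\hat T((1-\lambda)\ba+\lambda\bb,\ \lambda\ba+(1-\lambda)\bb)>x\big)<P\big(\hat T(\ba,\bb)>x\big).$$
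\end{enumerate}
\end{thm}
\pf There are minimal cut sets $C_1\ne C_2$ and $e\in C_1\cap C_2$ such that $D=(C_1\cup C_2)\setminus\{e\}$ contains no cut set. Keep all components outside $C_1\cup C_2$ working. Then the system works whenever $e$ works.

If $e$ fails, a monotone system on $D$ remains. It has the distinct nonempty minimal cut sets $C_1\setminus\{e\}$ and $C_2\setminus\{e\}$. A system whose minimal path sets are all singletons has only one minimal cut set, so this one has a minimal path set $P$ with $|P|\ge2$. Let $D\setminus P$ fail, and keep all but two elements of $P$ working. After relabelling, the remaining structure is $\max(X_1,\min(X_2,X_3))$. In particular $n\ge3$, so $\varphi$ is continuously differentiable on $(0,\infty)$.

By rescaling the odds ratios we may take $\tau(x)=1$. Component $i$ then works when $U_i>1/(1+\alpha_i)$. All probabilities are continuous in these thresholds, so it is enough to prove the strict inequalities with the values $0$ and $\infty$ allowed. Give each of the components fixed above the corresponding value $0$ or $\infty$ in both $\ba$ and $\bb$. On the other three take $\ba=(1,0,0)$ and $\bb=(0,b,b)$, where $b\ge3$.

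(i) Let $A_\lambda$ be the event that the system works with odds ratios $(1-\lambda,\lambda b,\lambda b)$. For $\lambda\le1/2$,
\begin{equation}\label{A}
A_\lambda\subseteq\Big\{U_1>\frac1{2-\lambda}\Big\}\cup N_\lambda,\qquad N_\lambda=\Big\{U_1\le\frac23,\ \min(U_2,U_3)>\frac1{1+\lambda b}\Big\}.
\end{equation}
Put $t=\phi(2/3)>0$ and $y=\phi(1/(1+\lambda b))$. Since $\phi$ is convex and $\phi(1)=0$, we have $y=O(\lambda)$ for fixed $b$. Hence
$$P(N_\lambda)=\varphi(t)-2\varphi(t+y)+\varphi(t+2y)=o(\lambda).$$
Also $1/(2-\lambda)-1/2\ge\lambda/4$. So $P(A_\lambda)<1/2$ for small $\lambda>0$. But $P(A_0)=1/2$ and $P(A_1)\ge1-2/(1+b)\ge1/2$, which proves (i).

(ii) Let $U_i'$ be the variables of the second copy, and let $B_\lambda$ be the event that this copy works with odds ratios $(\lambda,(1-\lambda)b,(1-\lambda)b)$. Up to a null set, $B_0=\{\min(U_2',U_3')>1/(1+b)\}$.

Since $|\varphi'|$ is decreasing, the derivative of $u\mapsto\varphi(\phi(u)+g(b))$ on $[1/2,1)$ is at most $\varphi'(g(b))/\varphi'(\phi(1/2))$. This bound tends to $0$ as $b\to\infty$. Fix $b$ so large that it is at most $1/20$. For every interval $I\subseteq[1/2,1]$ and $U\in\{U_1,U_1'\}$ we then have
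$$P(\{U\in I\}\setminus B_0)\le|I|/10 .$$
With (\ref{A}), this gives
$$P(A_\lambda\cap B_0)\le P(A_0\cap B_0)-\tfrac9{40}\lambda+o(\lambda).$$
Moreover $B_\lambda\setminus B_0\subseteq\{U_1'>1/(1+\lambda)\}\setminus B_0$, and this event has probability at most $\lambda/10$. Therefore $P(A_\lambda\cap B_\lambda)\le P(A_0\cap B_0)-\lambda/8+o(\lambda)$, which proves (ii).\eop

Interchanging the two copies is a symmetry of the series connection. Theorems \ref{st} and \ref{conv} thus give a characterization.
\begin{coro}
Let $\varphi$ be a generator in dimension $2n$ that satisfies $(C_1)$. A coherent system with $n$ components is a matroid system if and only if (\ref{imp}), with $p=1$, holds for two copies of it connected in series.
\end{coro}

Finally, suppose that the Archimedean copula is the survival copula, as in Section 3 of \cite{pkp}. Denote the system lifetime in this model by $\tilde T(\ba)$.
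\begin{thm}\label{dual}
Suppose the minimal cut sets of a coherent system are the bases of a matroid, as they are for every $k$-out-of-$n$ system. If $\varphi$ satisfies $(C_p)$, then
$$\ba^{-p}\wm\bb^{-p}\quad\text{implies}\quad\tilde T(\bb)\le_{st}\tilde T(\ba).$$
\end{thm}
\pf Now $P(X_i>x,\,i\in A)=\varphi(z(A))$ with $z_i=g(1/(\alpha_i\tau(x)))$. The system has failed exactly when the failed components span the matroid. So $P(\tilde T(\ba)\le x)=R(z)$, where $R$ is the function (\ref{R}) of that matroid, whose symmetry group is again $\Gamma$. The proof of Theorem \ref{st} applies with $1/\alpha_i$, $1/\beta_i$ and $1/\tau$ in place of $\alpha_i$, $\beta_i$ and $\tau$.\eop

\section{Applications}
Consider a connected network on $d\ge3$ nodes, without loops, whose links follow (\ref{model}). Its minimal path sets for all-terminal connection are the spanning trees, so it is a matroid system of rank $d-1$. Assume $(C_p)$. If the network is edge-transitive, like a complete graph, a complete bipartite graph or a hypercube, then identical links give the stochastically longest connection time for a given total $\sum\alpha_i^p$.

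The same conclusion extends to partial service. For $1\le j<d$, the requirement that the network has at most $j$ connected pieces defines a truncation of the same matroid, and the symmetries of the network preserve it. Thus identical links also make the number of pieces stochastically smallest at every time.

In a general network the links have different prices $w_i>0$, and one wants to maximize $P(T(\ba)>x)$ subject to $\sum w_i\alpha_i\le B$. If the common environment is described by a frailty with log-concave density, Corollary \ref{fr}(ii) turns this into the minimization of a convex function over a convex set. Every local optimum is then global. This remains true after adding a requirement $Z\le_{st}T(\ba)$ on the whole lifetime distribution.

For the allocation of active redundancy no condition on the generator is needed. Suppose $N$ units, each with life distribution $F$, have an Archimedean copula. Position $i$ of a system receives $m_i\ge0$ units in parallel, where $\sum m_i=N$, and an empty position counts as failed.

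\begin{thm}\label{red}
Suppose that all $n$ positions of a matroid system lie in equally many path sets of each size, and that $N=n\ell$ for a positive integer $\ell$. Then, for every generator in dimension $N$, the allocation $(\ell,\ldots,\ell)$ gives the stochastically largest lifetime.
\end{thm}
\pf Let $0<F(x)<1$ and $\zeta=\phi(F(x))$. The probability that all positions in $A$ have failed by time $x$ is $\varphi(\zeta\sum_{i\in A}m_i)$. So the reliability is $R(\zeta m_1,\ldots,\zeta m_n)$. By Corollary \ref{avg}(ii) with a single block, it is at most $R(\zeta\ell,\ldots,\zeta\ell)$.\eop

Taking the positions to be the pairs of nodes gives a comparison between different network topologies.
\begin{coro}
Suppose $\ell\binom d2$ links have a common continuous life distribution and any Archimedean copula. Among all loopless multigraphs on $d\ge3$ nodes built from these links, the one with exactly $\ell$ links between each pair of nodes has the stochastically longest connection time.
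\end{coro}

\begin{thebibliography}{99}
\bibitem{ahk} K. Adiprasito, J. Huh, E. Katz, Hodge theory for combinatorial geometries, Ann. of Math. 188 (2018) 381--452.
\bibitem{aho} I. Arab, M. Hadjikyriakou, P.E. Oliveira, Stochastic ordering of dependent systems under transformation models and Archimedean copulas, arXiv:2604.26026.
\bibitem{bab} L. Babai, Almost all Steiner triple systems are asymmetric, Ann. Discrete Math. 7 (1980) 37--39.
\bibitem{benn} S. Bennett, Analysis of survival data by the proportional odds model, Stat. Med. 2 (1983) 273--277.
\bibitem{bst} A. Berget, H. Spink, D. Tseng, Log-concavity of matroid $h$-vectors and mixed Eulerian numbers, Duke Math. J. 172 (2023); arXiv:2005.01937.
\bibitem{bor} C. Borell, Convex set functions in $d$-space, Period. Math. Hungar. 6 (1975) 111--136.
\bibitem{bh} P. Br\"and\'en, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020) 821--891.
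\bibitem{bl} P. Br\"and\'en, J. Leake, Lorentzian polynomials on cones and the Heron--Rota--Welsh conjecture, arXiv:2110.00487.
\bibitem{brl} H.J. Brascamp, E.H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366--389.
\bibitem{col} C.J. Colbourn, The Combinatorics of Network Reliability, Oxford University Press, 1987.
\bibitem{dk} S. Das, S. Kayal, On comparison of the second-order statistics from independent and interdependent exponentiated location-scale distributed random variables, arXiv:2104.08525.
\bibitem{gross} R. Gross, Y. Grunbaum, M. Bertuzzo, E. Yaakobi, A. Ravagnani, Optimal codes for the coverage depth problem and the performance of random codes, arXiv:2610.07370.
\bibitem{kpb} S. Karlin, F. Proschan, R.E. Barlow, Moment inequalities of P\'olya frequency functions, Pacific J. Math. 11 (1961) 1023--1033.
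\bibitem{kong} X. Kong, O. Elishco, C. Wang, T.M. Duman, The coverage depth problem in distributed DNA data storage, arXiv:2610.02931.
\bibitem{kov} M. Kova\v cevi\'c, Maximum probability of independence in transitive matroids, arXiv:2605.23291.
\bibitem{khn} P. Kundu, N.K. Hazra, A.K. Nanda, Reliability study of series and parallel systems of heterogeneous component lifetimes following proportional odds model, Statistics 54 (2020) 375--401.
\bibitem{lf} X. Li, R. Fang, Ordering properties of order statistics from random variables of Archimedean copulas with applications, J. Multivariate Anal. 133 (2015) 304--320.
\bibitem{moa} A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.
\bibitem{mn} A.J. McNeil, J. Ne\v slehov\'a, Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions, Ann. Statist. 37 (2009) 3059--3097.
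\bibitem{ox} J. Oxley, Matroid Theory, 2nd ed., Oxford University Press, 2011.
\bibitem{pkp} A. Panja, P. Kundu, B. Pradhan, Stochastic comparisons of lifetimes of series and parallel systems with dependent and heterogeneous components, arXiv:2002.04271.
\bibitem{pp} G. Pledger, F. Proschan, Comparisons of order statistics and of spacings from heterogeneous distributions, in: J.S. Rustagi (Ed.), Optimizing Methods in Statistics, Academic Press, 1971, 89--113.
\bibitem{tor} N. Torrado, Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components, arXiv:2610.06869.
\bibitem{wil} R.E. Williamson, Multiply monotone functions and their Laplace transforms, Duke Math. J. 23 (1956) 189--207.
\end{thebibliography}
\end{document}
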